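\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof of Asymptotic Minimax Robustness in Quickest Change Diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic robustness of the matrix cumulative sum algorithm over dually stochastically bounded uncertainty sets is revisited.
We give a short, self-contained proof of Molloy's theorem on this question.
The information lower bound, which the original proof takes from the literature, is replaced by one explicit inequality covering both false alarms and false isolations.
Like the original proof, ours bounds the delay for each fixed collection of true distributions.
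An example shows that the bound need not be uniform over the uncertainty sets, and we give a simple condition under which it is.
\end{abstract}

\section{Introduction}

In quickest change diagnosis, an observer must notice that the distribution of a process has changed and name which of $J$ types of change has occurred, promptly and with few errors.
Molloy \cite[Theorem 3]{Molloy} showed that a matrix cumulative sum (MCUSUM) algorithm does so in an asymptotically minimax manner when the distributions are only known to lie in sets satisfying a dual stochastic boundedness condition.
In this paper, we prove that theorem from four textbook facts: Jensen's inequality, Wald's identity, optional stopping at bounded times, and the weak law of large numbers.

The proof in \cite{Molloy} rests on two outside results.
One is the false alarm bound of Molloy and Ford \cite{MolloyFord} for misspecified detection rules.
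The other is the asymptotic optimality of the correctly specified MCUSUM algorithm, due to Oskiper and Poor \cite{Oskiper}.
The second carries most of the difficulty, since it includes Nikiforov's lower bound on the delay of an arbitrary diagnosis procedure \cite{Nikiforov}, which in turn extends Lorden's bound for detection \cite{Lorden}.

The usual modern route to such lower bounds is that of Lai \cite{Lai98,Lai00} (see \cite{Ram} for a recent version).
One selects a time window in which errors are unlikely, splits the event of stopping there according to the size of the likelihood ratio, and applies a maximal law of large numbers.
Closer to our approach are Wald's bound on the mean sample size of a sequential test \cite{Wald} and a recent inequality of Ramdas \cite{Ramdas}, who uses exponential discounting to bound the delay in detection without isolation.

Our main simplification is a direct proof that every diagnosis procedure with delay $W$ and mean time to false alarm or false isolation at least $\gamma$ satisfies
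\begin{equation*}
 \gamma \leq J\,W e^{1 + IW},
\end{equation*}
where $I$ is the smallest relative entropy between the hypotheses.
The proof is a single use of Jensen's inequality with two choices of cost, and needs no window, truncation or limit theorem.
We also remove the restarts from the error constraint at the outset, after which the two bounds needed for MCUSUM follow in a few lines from classical arguments.
No result of \cite{Molloy,MolloyFord,Oskiper,Nikiforov,Lorden} is used.

The paper proceeds as follows.
Section \ref{sec:problem} states the problem and Section \ref{sec:misspecified} bounds the performance of MCUSUM.
Section \ref{sec:robust} proves the lower bound and the main theorem.
Section \ref{sec:example} shows that the order of limit and supremum in the theorem matters, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

We use the model of \cite{Nikiforov,Molloy}.
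Let $Y_1, Y_2, \ldots$ be independent observations with natural filtration $\mathcal{F}_k$, and let $\nu = (\nu_0, \ldots, \nu_J)$ be a collection of distributions.
Under $P_\lambda^{\nu_0,\nu_j}$, the observations have distribution $\nu_0$ before time $\lambda \geq 1$ and $\nu_j$ from then on.
Under $P^{\mu}$, they all have distribution $\mu$.
Expectations are labelled in the same way, and
\begin{equation*}
 \mathcal{A} \triangleq \{ (i,j) : 0 \leq i \leq J, \; 1 \leq j \leq J, \; i \neq j \}.
\end{equation*}

A procedure $\eta = (T,d)$ consists of a stopping time $T \geq 1$ and an $\mathcal{F}_T$-measurable decision $d \in \{1, \ldots, J\}$, which is made only if $T < \infty$.
Its delay is
\begin{equation*}
 W(\eta,\nu) \triangleq \max_{1 \leq j \leq J} \sup_{\lambda \geq 1} \esssup E_\lambda^{\nu_0,\nu_j} \left[ (T - \lambda + 1)^+ \mid \mathcal{F}_{\lambda-1} \right].
\end{equation*}
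In particular, taking $\lambda = 1$ gives
\begin{equation}
 \label{eq:first}
 E^{\nu_j}[T] \leq W(\eta,\nu), \qquad 1 \leq j \leq J.
\end{equation}

If $\eta$ is restarted on fresh observations whenever it stops, let $T_{d=j}$ be the time of the first decision $j$.
Errors are measured by
$F(\eta,\nu) \triangleq \min_{(i,j) \in \mathcal{A}} E^{\nu_i}[T_{d=j}]$.
We only need the following description of this quantity, which involves no restarts: for $1 < \gamma < \infty$,
\begin{equation}
 \label{eq:renewal}
 F(\eta,\nu) \geq \gamma
 \quad \Longleftrightarrow \quad
 \gamma \, P^{\nu_i}(d = j) \leq E^{\nu_i}[T] \ \text{ for all } (i,j) \in \mathcal{A}.
\end{equation}
To see this, fix $(i,j)$ and put $p = P^{\nu_i}(d=j)$.
If $E^{\nu_i}[T] = \infty$, then both requirements hold for this pair because $T_{d=j} \geq T$.
Otherwise, the $t$th run adds its length to $T_{d=j}$ exactly when the earlier runs all avoid the decision $j$.
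The runs are independent, so $E^{\nu_i}[T_{d=j}] = \sum_{t \geq 1} (1-p)^{t-1} E^{\nu_i}[T] = E^{\nu_i}[T]/p$, which is infinite if $p = 0$.

Let $C_\gamma(\nu)$ be the set of procedures satisfying \eqref{eq:renewal}.
Given disjoint uncertainty sets $\mathcal{P}_0, \ldots, \mathcal{P}_J$, put $\mathcal{Q} \triangleq \mathcal{P}_0 \times \cdots \times \mathcal{P}_J$ and $C_\gamma \triangleq \bigcap_{\nu \in \mathcal{Q}} C_\gamma(\nu)$.
The standard and robust diagnosis problems are, respectively,
\begin{equation*}
 \inf_{\eta \in C_\gamma(\nu)} W(\eta,\nu)
 \qquad \text{and} \qquad
 V_\gamma \triangleq \inf_{\eta \in C_\gamma} \sup_{\nu \in \mathcal{Q}} W(\eta,\nu).
\end{equation*}

\section{Misspecified Quickest Change Diagnosis}
\label{sec:misspecified}

This section bounds the delay and the errors of MCUSUM without assuming that it is designed for the true distributions.

\subsection{The MCUSUM Algorithm}

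For each $(i,j) \in \mathcal{A}$, let $z_{ij}$ be a measurable function with values in $[-\infty,\infty)$, which we call a score, and write
\begin{equation*}
 Z_n^k(i,j) \triangleq \sum_{\ell = n}^k z_{ij}(Y_\ell).
\end{equation*}
The MCUSUM algorithm $\hat{\eta} = (\hat{\tau},\hat{d})$ with threshold $h > 0$ \cite{Oskiper} stops at the first time $k$ at which some $j$ satisfies
\begin{equation}
 \label{eq:mcusum}
 \max_{1 \leq n \leq k} Z_n^k(i,j) \geq h \quad \text{for all } i \in \{0,\ldots,J\} \setminus \{j\}.
\end{equation}
It then declares such a $j$, with ties broken by any fixed rule.

\subsection{Relative Entropy and Mean Scores}

The relative entropy $D(\mu \| \mu')$ is $\int \log (\mathrm{d}\mu/\mathrm{d}\mu') \, \mathrm{d}\mu$ if $\mu \ll \mu'$, and $+\infty$ otherwise.
The algorithm designed with pairs of distributions $\hat{v}_{ij}^1 \ll \hat{v}_{ij}^0$ uses the scores $z_{ij} = \log (\mathrm{d}\hat{v}_{ij}^1/\mathrm{d}\hat{v}_{ij}^0)$.
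If $D(\mu \| \hat{v}_{ij}^1) < \infty$, the chain rule for densities gives
\begin{equation}
 \label{eq:drift}
 \Delta_{ij}(\mu) \triangleq D(\mu \| \hat{v}_{ij}^0) - D(\mu \| \hat{v}_{ij}^1) = E^{\mu}[z_{ij}(Y_1)].
\end{equation}
In particular, \eqref{eq:drift} holds whenever the difference $\Delta_{ij}(\mu)$ is well defined and positive.

\subsection{Bounds on Delays and Errors}

The delay bound is the familiar argument by independent blocks, also used in \cite{Lai98,Molloy}.
We state it before taking any limit.

\begin{theorem}
 \label{theorem:delay}
 If $m \geq 1$ is an integer and $\delta \triangleq \sum_{(i,j) \in \mathcal{A}} P^{\nu_j}(Z_1^m(i,j) < h) < 1$, then
 $W(\hat{\eta},\nu) \leq m/(1-\delta)$.
\end{theorem}
\begin{IEEEproof}
Fix $j$ and $\lambda$, and cut $Y_\lambda, Y_{\lambda+1}, \ldots$ into blocks of length $m$.
Call a block successful if, for every $i \neq j$, the sum of $z_{ij}$ over it is at least $h$.
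By \eqref{eq:mcusum}, the algorithm has stopped by the end of the first successful block.
Under $P_\lambda^{\nu_0,\nu_j}$, the blocks are independent of each other and of $\mathcal{F}_{\lambda-1}$, and each succeeds with probability at least $1 - \delta$.
The index of the first success therefore has conditional mean at most $1/(1-\delta)$.
\end{IEEEproof}

The error bound is the Shiryaev--Roberts supermartingale argument (cf.\ \cite{Pollak,Shin}), which yields the right-hand side of \eqref{eq:renewal} directly.

\begin{theorem}
 \label{theorem:false}
 If $E^{\nu_i}[e^{z_{ij}(Y_1)}] \leq 1$ for all $(i,j) \in \mathcal{A}$, then $F(\hat{\eta},\nu) \geq e^h$.
\end{theorem}
\begin{IEEEproof}
Fix $(i,j)$, and let $R_k \triangleq \sum_{n=1}^k e^{Z_n^k(i,j)}$ with $R_0 = 0$.
Since $R_k = (1 + R_{k-1}) e^{z_{ij}(Y_k)}$, the process $R_k - k$ is a supermartingale under $P^{\nu_i}$.
By \eqref{eq:mcusum}, $R_{\hat{\tau}} \geq e^h$ on $\{\hat{d} = j\}$.
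Optional stopping gives
\begin{equation*}
 e^h P^{\nu_i}(\hat{d} = j, \, \hat{\tau} \leq k) \leq E^{\nu_i}[R_{\hat{\tau} \wedge k}] \leq E^{\nu_i}[\hat{\tau} \wedge k].
\end{equation*}
Let $k \to \infty$ and apply \eqref{eq:renewal}.
\end{IEEEproof}

\section{Minimax Robust Quickest Change Diagnosis}
\label{sec:robust}

This section recalls the hypothesis of \cite{Molloy}, bounds the delay of every procedure from below, and deduces the main theorem.

\subsection{Dually Stochastically Bounded Sets}

\begin{definition}[Dual Stochastic Boundedness \cite{Molloy}]
\label{def:DSB}
Let $\tilde{\nu} \in \mathcal{Q}$, let $\hat{\Upsilon}$ be a set of pairs $(\hat{v}_{ij}^0,\hat{v}_{ij}^1) \in \mathcal{P}_i \times \mathcal{P}_j$ indexed by $\mathcal{A}$ with scores $z_{ij}$, and put $I \triangleq \min_{(i,j) \in \mathcal{A}} D(\tilde{\nu}_j \| \tilde{\nu}_i)$.
The uncertainty sets are dually stochastically bounded by $\tilde{\nu}$ and $\hat{\Upsilon}$ if
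\begin{equation}
 \label{eq:DSB1}
 I \leq \min_{(i,j) \in \mathcal{A}} \Delta_{ij}(\tilde{\nu}_j) \leq \min_{(i,j) \in \mathcal{A}} \, \inf_{\nu_j \in \mathcal{P}_j} \Delta_{ij}(\nu_j)
\end{equation}
and
\begin{equation}
 \label{eq:DSB2}
 E^{\nu_i}[e^{z_{ij}(Y_1)}] \leq 1 \quad \text{for all } (i,j) \in \mathcal{A} \text{ and } \nu_i \in \mathcal{P}_i.
\end{equation}
\end{definition}

Disjointness of the sets gives $I > 0$.
We take $I < \infty$, as is implicit in \cite{Molloy}, where the delay analysis assumes that the $\Delta_{ij}(\nu_j)$ are finite.
Here they may equal $+\infty$.

\subsection{A Lower Bound for All Procedures}

\begin{proposition}
 \label{proposition:lower}
 Let $\eta \in C_\gamma(\nu)$ and $(i,j) \in \mathcal{A}$, and put $w \triangleq W(\eta,\nu)$ and $\kappa \triangleq D(\nu_j \| \nu_i)$.
 Then
 \begin{equation}
  \label{eq:lower}
  \gamma \leq J w \, e^{1 + \kappa w}.
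 \end{equation}
\end{proposition}
\begin{IEEEproof}
We have $w \geq 1$, and may assume that $w$ and $\kappa$ are finite.
Put $c \triangleq e^{-1-\kappa w}$, so that the claim is $c \leq Jw/\gamma$.
Consider any stopping time $\sigma$ with $E^{\nu_j}[\sigma] \leq w$ and any $\mathcal{F}_\sigma$-measurable cost $U \geq 0$ with $E^{\nu_j}[U] \leq 1$.
With $L_n \triangleq \sum_{\ell=1}^n \log (\mathrm{d}\nu_j/\mathrm{d}\nu_i)(Y_\ell)$, we have
\begin{equation}
 \label{eq:jensen}
 E^{\nu_i}[e^{-U}; \, \sigma < \infty] \geq E^{\nu_j}[e^{-U - L_\sigma}] \geq c.
\end{equation}
The first step is a change of measure on each event $\{\sigma = n, \, L_n > -\infty\}$.
The second is Jensen's inequality with Wald's identity $E^{\nu_j}[L_\sigma] = \kappa E^{\nu_j}[\sigma]$.
It remains to choose the cost.

\emph{If $i \geq 1$, we charge for the decision $i$.}
By \eqref{eq:first} and \eqref{eq:renewal}, each wrong decision has probability at most $w/\gamma$ under $P^{\nu_i}$, and likewise under $P^{\nu_j}$.
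Hence \eqref{eq:jensen} applies with $\sigma = T$ and $U = (\gamma/w) \mathbf{1}\{d = i\}$, and gives
\begin{equation*}
 c \leq P^{\nu_i}(d \neq i) + e^{-\gamma/w} \leq (J-1)\frac{w}{\gamma} + \frac{w}{\gamma} = \frac{Jw}{\gamma}.
\end{equation*}

\emph{If $i = 0$, we charge for time.}
Fix $\lambda \geq 1$ and a history $Y_1, \ldots, Y_{\lambda-1}$ on which $T \geq \lambda$.
Then $\sigma = T - \lambda + 1$ is a stopping time of the remaining observations.
By the definition of $W$, for $P^{\nu_0}$-almost every such history its mean is at most $w$ when those observations have distribution $\nu_j$.
Applying \eqref{eq:jensen} with $U = \sigma/w$ and integrating over these histories gives
\begin{equation*}
 c \, P^{\nu_0}(T \geq \lambda) \leq E^{\nu_0}\left[ e^{-(T-\lambda+1)/w}; \, \lambda \leq T < \infty \right].
\end{equation*}
Summing over $\lambda$ yields $c \, E^{\nu_0}[T] \leq \sum_{r \geq 1} e^{-r/w} \leq w$.
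In particular, $T$ is finite $P^{\nu_0}$-almost surely, so summing \eqref{eq:renewal} over the $J$ decisions gives $\gamma \leq J E^{\nu_0}[T] \leq Jw/c$.
\end{IEEEproof}

\subsection{Asymptotic Robustness}

We can now prove \cite[Theorem 3]{Molloy}, which we state with its asymptotic assertions written out.

\begin{theorem}
\label{theorem:main}
Suppose that the uncertainty sets are dually stochastically bounded by $\tilde{\nu}$ and $\hat{\Upsilon}$.
Let $\hat{\eta}_\gamma$ be the MCUSUM algorithm designed with $\hat{\Upsilon}$ and $h = \log \gamma$, and put $b_\gamma \triangleq (\log \gamma)/I$.
Then $\hat{\eta}_\gamma \in C_\gamma$ for every $\gamma > 1$.
As $\gamma \to \infty$, it solves the standard problem for $\tilde{\nu}$, since
\begin{equation}
 \label{eq:standard}
 W(\hat{\eta}_\gamma,\tilde{\nu})
 \sim \inf_{\eta \in C_\gamma} W(\eta,\tilde{\nu})
 \sim \inf_{\eta \in C_\gamma(\tilde{\nu})} W(\eta,\tilde{\nu})
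 \sim b_\gamma,
\end{equation}
and it solves the robust problem, in the sense that
\begin{equation}
 \label{eq:robust}
 \sup_{\nu \in \mathcal{Q}} \, \limsup_{\gamma \to \infty} \frac{W(\hat{\eta}_\gamma,\nu)}{b_\gamma}
 = 1 \leq \liminf_{\gamma \to \infty} \frac{V_\gamma}{b_\gamma}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{theorem:false} and \eqref{eq:DSB2} give $\hat{\eta}_\gamma \in C_\gamma \subset C_\gamma(\tilde{\nu})$.

Fix $\nu \in \mathcal{Q}$ and $a \in (0,I)$.
By \eqref{eq:drift} and \eqref{eq:DSB1}, each $z_{ij}$ has mean at least $I$ under $\nu_j$.
The weak law of large numbers, applied after truncation from above if a mean is infinite, gives
\begin{equation}
 \label{eq:weakLaw}
 \delta_m(\nu,a) \triangleq \sum_{(i,j) \in \mathcal{A}} P^{\nu_j}\left( Z_1^m(i,j) < am \right) \to 0 \quad \text{as } m \to \infty.
\end{equation}
Take $m = \lceil h/a \rceil$, so that $h \leq am$.
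Once $\delta_m(\nu,a) < 1$, Theorem \ref{theorem:delay} gives
\begin{equation}
 \label{eq:upper}
 W(\hat{\eta}_\gamma,\nu) \leq \frac{\lceil (\log \gamma)/a \rceil}{1 - \delta_m(\nu,a)}.
\end{equation}
Letting $\gamma \to \infty$ and then $a \uparrow I$ shows that $\limsup_{\gamma} W(\hat{\eta}_\gamma,\nu)/b_\gamma \leq 1$.

Conversely, let $\eta \in C_\gamma(\tilde{\nu})$ and $w = W(\eta,\tilde{\nu})$.
If $w \leq b_\gamma$, then Proposition \ref{proposition:lower}, applied to a pair attaining $I$, gives $\log \gamma \leq Iw + \log(eJb_\gamma)$.
So whether or not $w \leq b_\gamma$, once $b_\gamma \geq 1$ we have
\begin{equation*}
 w \geq b_\gamma - I^{-1} \log (eJb_\gamma) = (1 - o(1)) \, b_\gamma.
\end{equation*}
The right-hand side does not depend on $\eta$.
It is therefore a lower bound for both infima in \eqref{eq:standard}, and for $V_\gamma$ because $\tilde{\nu} \in \mathcal{Q}$.
Together with the upper bound, this proves \eqref{eq:standard} and \eqref{eq:robust}.
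\end{IEEEproof}

Thus $(\hat{\eta}_\gamma,\tilde{\nu})$ is an asymptotic saddle point: to first order, no admissible procedure does better at $\tilde{\nu}$, and no fixed $\nu \in \mathcal{Q}$ is worse for $\hat{\eta}_\gamma$.
These are the two inequalities established in \cite{Molloy}.
The last display of the proof there also moves the supremum over $\nu$ inside the limit, although the $o(1)$ term depends on $\nu$.
Section \ref{sec:example} shows that the resulting uniform statement is false under Definition \ref{def:DSB} alone.
It does hold whenever the weak law \eqref{eq:weakLaw} is uniform.

\begin{corollary}
\label{corollary:uniform}
In the setting of Theorem \ref{theorem:main}, suppose that $\sup_{\nu \in \mathcal{Q}} \delta_m(\nu,a) \to 0$ as $m \to \infty$ for each $a \in (0,I)$.
Then
\begin{equation}
 \label{eq:uniform}
 \sup_{\nu \in \mathcal{Q}} W(\hat{\eta}_\gamma,\nu) \sim V_\gamma \sim b_\gamma.
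\end{equation}
The supposition holds if $\mathcal{P}_1, \ldots, \mathcal{P}_J$ are finite, or if the variance of each $z_{ij}(Y_1)$ is bounded over $\nu_j \in \mathcal{P}_j$.
\end{corollary}
\begin{IEEEproof}
Taking the supremum in \eqref{eq:upper} before the limits gives $V_\gamma \leq \sup_\nu W(\hat{\eta}_\gamma,\nu) \leq (1+o(1)) b_\gamma$, and \eqref{eq:robust} supplies the matching lower bound.
For finite sets, the supposition follows from \eqref{eq:weakLaw}.
If the variances are at most $s^2$, Chebyshev's inequality bounds each term of $\delta_m(\nu,a)$ by $s^2/(m(I-a)^2)$.
\end{IEEEproof}

The corollary covers all bounded scores.
It also covers the Gaussian example of \cite[Section V]{Molloy}, where the scores are affine and the covariance is fixed.

\subsection{Relationship to Sequential Testing and Change Detection}

Inequality \eqref{eq:jensen} is the easy half of the variational formula for relative entropy \cite{Dupuis}, used at a stopping time.
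Its application for $i \geq 1$ is a form of Wald's sample size bound \cite{Wald}.
When $J = 1$, \eqref{eq:lower} reads $\kappa w + \log w + 1 \geq \log \gamma$, which implies Lorden's asymptotic bound \cite{Lorden}.
A detection inequality of this form, obtained by exponential discounting, appears in \cite{Ramdas}, and we claim neither the form nor the discounting as new.
The point of Proposition \ref{proposition:lower} is that, through \eqref{eq:renewal} and a sum over all change-times, the single estimate \eqref{eq:jensen} handles both kinds of error in Nikiforov's constraint with the same constant.

\section{An Example Without Uniformity}
\label{sec:example}

We show here that \eqref{eq:uniform} can fail by an unbounded factor under Definition \ref{def:DSB}.
Let $J = 1$, $\mathcal{P}_0 = \{\mathcal{N}(0,1)\}$ and $\mathcal{P}_1 = \{\mu_n : n \geq 1\}$, where
\begin{equation*}
 \mu_n \triangleq \left( 1 - \tfrac{1}{n} \right) \mathcal{N}(-1,1) + \tfrac{1}{n} \, \mathcal{N}(2n-1,1).
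\end{equation*}
Every $\mu_n$ has mean $1$, and $\mu_1 = \mathcal{N}(1,1)$.
Take both $\tilde{\nu}$ and the design pair to be $(\mathcal{N}(0,1),\mu_1)$, so that $z_{01}(y) = y - 1/2$.
The relative entropies in \eqref{eq:drift} are finite by convexity, and $\Delta_{01}(\mu_n) = 1/2 = I$ for every $n$.
Hence \eqref{eq:DSB1} and \eqref{eq:DSB2} hold with equality.

Now let $\mu \triangleq \mathcal{N}(-1,1)$.
Since $E^{\mu}[e^{z_{01}(Y_1)}] = e^{-1} \leq 1$, Theorem \ref{theorem:false} with $\mu$ as the pre-change distribution gives $E^{\mu}[\hat{\tau}] \geq \gamma$.
Moreover, $\mu_n \to \mu$ in total variation and $\hat{\tau} \wedge k$ is a bounded function of $k$ observations, so $E^{\mu_n}[\hat{\tau} \wedge k] \to E^{\mu}[\hat{\tau} \wedge k]$ for each $k$.
By \eqref{eq:first},
\begin{equation*}
 \sup_{\nu \in \mathcal{Q}} W(\hat{\eta}_\gamma,\nu) \geq \sup_{k \geq 1} E^{\mu}[\hat{\tau} \wedge k] \geq \gamma.
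\end{equation*}

For comparison, consider the score $z'$ equal to $\log(3/2)$ when $|y| > 1$ and to $\log(3/4)$ otherwise.
The event $\{|Y_1| > 1\}$ has probability less than $1/3$ under $\mathcal{N}(0,1)$, so $e^{z'}$ has mean at most $1$ there.
By Theorem \ref{theorem:false}, the algorithm with score $z'$ and threshold $\log \gamma$ belongs to $C_\gamma$.
The same event has probability at least $1/2$ under every $\mu_n$, so the bounded score $z'$ has mean at least $\frac{1}{2}\log(9/8) > 0$ throughout $\mathcal{P}_1$.
Chebyshev's inequality and Theorem \ref{theorem:delay} with $m = \lceil 4 \log \gamma / \log(9/8) \rceil$ then give $V_\gamma = O(\log \gamma)$.
Consequently,
\begin{equation*}
 \frac{\sup_{\nu \in \mathcal{Q}} W(\hat{\eta}_\gamma,\nu)}{V_\gamma} \to \infty,
\end{equation*}
and the supremum and limit in \eqref{eq:robust} cannot be exchanged in general.

\section{Conclusion}
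\label{sec:conclusion}

We proved the asymptotic robustness of MCUSUM under dual stochastic boundedness from three short inequalities, none of them asymptotic.
The law of large numbers enters once, in \eqref{eq:weakLaw}.
When that convergence is uniform over the uncertainty sets, so is the minimax property, and our example shows that some assumption of this kind is needed for the uniform statement.

\end{document}
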